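# A one-step proof that finite-rank projected Markov models are observable operator models

Claude

*Autonomous unpublished manuscript*

Wu, Prinz, and Noé showed that a reversible Markov process with $m$ nonzero eigenvalues, observed through a finite set of symbols, is exactly an $m$-dimensional observable operator model (OOM). Here we prove this theorem, with the same explicit parameters, by writing the OOM state as an expectation and conditioning once. No path integral, invariant subspace, or realization theorem is needed, and the argument applies to every transition density of rank $m$ and every initial distribution. For stationary processes whose nonzero eigenvalues are positive and whose projected eigenfunctions are linearly independent, it also yields the correctness of their estimator. If those eigenvalues are distinct, their spectral formulas follow from two matrix cancellations.

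## I. INTRODUCTION

Simulations and experiments on molecular systems usually record a few coarse features of a high-dimensional Markov process, and the recorded sequence has memory. Projected Markov models (PMMs) describe this situation without treating the record as a Markov chain [1]. Observable operator models (OOMs) describe processes with memory by products of small matrices [2]. The main theorem of Wu, Prinz, and Noé [3] connects the two: a reversible PMM with only $m$ nonzero eigenvalues is an $m$-dimensional OOM.

The original proof, which is repeated in Ref. 4, rearranges and integrates the joint density of a whole hidden trajectory. For finite state spaces, a similar rearrangement was given earlier by Siddiqi, Boots, and Gordon [5]. The shortest argument for general state spaces known to us is contained in recent work of Zhang, Wu, and Noé [6]. It identifies an invariant subspace and then recursively computes the probability of a future sequence given the initial state.

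All of these arguments aim at the product formula for sequence probabilities. An OOM, however, is defined by the one-step update of a state vector. Here we write that vector down in advance: it is the mean of the eigenfunctions, divided by the stationary density, taken over the event that the given symbols have been observed. Checking its update takes one line, and Appendix A contains the entire proof.

The idea is adapted from the forward variables of hidden Markov models [7], and the identity behind the update also appears in Ref. 6. Subsection III D explains what is shared with earlier proofs and what is saved. We also give self-contained proofs of the estimation and spectral results of Ref. 3, under the assumptions made there.

## II. PROJECTED MARKOV MODELS

We first fix the setting. Time is counted in units of the lag time $\tau$.

a. *State evolution model*: Let $x_0,x_1,\dots$ be a Markov chain on $\Omega$ with transition density $p(x'|x)$. In Ref. 3 the chain is ergodic and reversible, with stationary density $\mu>0$. Its propagator has eigenfunctions $\phi_i$ that are orthonormal for $\langle f,g\rangle=\int fg\,\mu^{-1}\,\mathrm dx$, with $\phi_1=\mu$ and first eigenvalue $\lambda_1=1$. The chain is *$m$-metastable* if the propagator is $f\mapsto\sum_{i=1}^m\lambda_i\langle f,\phi_i\rangle\phi_i$ with all $\lambda_i\ne0$, that is, if

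$$p(x'|x)=\boldsymbol\psi(x)\,\boldsymbol\Lambda\,\boldsymbol\phi(x'). \tag{1}$$

Here $\boldsymbol\phi=(\phi_1,\dots,\phi_m)^\top$, $\boldsymbol\psi=\boldsymbol\phi^\top/\mu$, and $\boldsymbol\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_m)$.

The main proof uses less than this. We say that $p$ has *rank $m$* if

$$p(x'|x)=\mathbf a(x)\,\mathbf b(x'), \tag{2}$$

where $\mathbf a$ is a row of $m$ measurable functions and $\mathbf b$ is a column of $m$ linearly independent elements of $L^1(\Omega)$. Equation (1) is the case $\mathbf a=\boldsymbol\psi$, $\mathbf b=\boldsymbol\Lambda\boldsymbol\phi$, because the $\phi_i$ are orthonormal and $\int|\phi_i|\le1$ by the Cauchy–Schwarz inequality.

We take Eq. (2) to hold for every $x$. If it holds only for $\mu$-almost every $x$, nothing below changes for chains started from a density, since they avoid a given null set almost surely.

b. *Observation model*: In state $x$, the symbol $y\in O=\{1,\dots,N\}$ is emitted with probability $\chi_y(x)$, independently of everything else. Thus the next state and symbol have the conditional density

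$$p\big(x_{k+1}=x,\ y_{k+1}=y\ \big|\ x_0,y_0,\dots,x_k,y_k\big)=p(x|x_k)\,\chi_y(x). \tag{3}$$

In the $m$-metastable case, the *projected eigenfunctions* are the columns of the $N\times m$ matrix $\mathbf Q$ with entries $q_{ij}=\int\chi_i\phi_j\,\mathrm dx$.

## III. REPRESENTATION AND ESTIMATION BY OBSERVABLE OPERATOR MODELS

### A. Observable operator models

An $m$-dimensional OOM consists of a row vector $\boldsymbol\omega$, matrices $\boldsymbol\Xi^{(y)}\in\mathbb R^{m\times m}$ for $y\in O$, and a column vector $\boldsymbol\sigma$. It describes the process $\{y_k\}$ if, for every sequence of symbols $z_1,z_2,\dots$, there are state vectors $\boldsymbol\omega_k$, $k\geq0$, with

$$\boldsymbol\omega_0=\boldsymbol\omega,\qquad \boldsymbol\omega_{k+1}=\boldsymbol\omega_k\boldsymbol\Xi^{(z_{k+1})},\qquad \boldsymbol\omega_k\boldsymbol\sigma=\Pr(y_1=z_1,\dots,y_k=z_k). \tag{4}$$

This is the definition used in Ref. 3. With the states eliminated, it reads

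$$\Pr(y_1=z_1,\dots,y_k=z_k)=\boldsymbol\omega\,\boldsymbol\Xi^{(z_1)}\cdots\boldsymbol\Xi^{(z_k)}\boldsymbol\sigma. \tag{5}$$

We write $\boldsymbol\Xi^{(0)}=\sum_{y\in O}\boldsymbol\Xi^{(y)}$.

### B. From a factorization to an observable operator model

Let $I_k$ be the indicator of the event $\{y_1=z_1,\dots,y_k=z_k\}$, with $I_0=1$. Given a factorization (2), we choose the state

$$\boldsymbol\omega_k=\mathbb E\big[I_k\,\mathbf a(x_k)\big]. \tag{6}$$

It satisfies Eq. (4) with

$$\boldsymbol\omega=\mathbb E\,\mathbf a(x_0),\qquad \boldsymbol\Xi^{(y)}=\int\mathbf b(x)\,\chi_y(x)\,\mathbf a(x)\,\mathrm dx,\qquad \boldsymbol\sigma=\int\mathbf b(x)\,\mathrm dx \tag{7}$$

(see Appendix A). This gives the main result.

**Theorem.** *If the transition density has rank $m$, then for every factorization (2), every observation model (3), and every initial distribution, the $m$-dimensional OOM (7) describes the observed process exactly.*

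For an $m$-metastable PMM with initial density $p_0$, take $\mathbf a=\boldsymbol\psi$ and $\mathbf b=\boldsymbol\Lambda\boldsymbol\phi$. Since $\int\phi_i\,\mathrm dx=\langle\phi_i,\phi_1\rangle=\delta_{i1}$, Eq. (7) becomes

$$\boldsymbol\omega=\big(\langle p_0,\phi_1\rangle,\dots,\langle p_0,\phi_m\rangle\big),\qquad \boldsymbol\Xi^{(y)}=\boldsymbol\Lambda\big[\langle\chi_y\phi_i,\phi_j\rangle\big]_{ij},\qquad \boldsymbol\sigma=(1,0,\dots,0)^\top. \tag{8}$$

Equations (5) and (8) are Eqs. (15)–(18) of Ref. 3, which constitute its main theorem.

*Remark 1.* The theorem does not require stationarity, positive eigenvalues, or any condition on $\mathbf Q$. Reversibility serves only to supply the particular factorization (1).

### C. Learning from observations

In this subsection and in Section IV, the PMM is $m$-metastable and satisfies the three assumptions under which Ref. 3 treats estimation:

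1. The chain is stationary, $p_0=\mu$.
2. $\operatorname{rank}\mathbf Q=m$.
3. $\lambda_1,\dots,\lambda_m>0$.

The observable statistics are

$$\pi_i=\Pr(y_0=i),\qquad C_{ij}=\Pr(y_0=i,y_1=j),\qquad C^{(y)}_{ij}=\Pr(y_0=i,y_1=y,y_2=j).$$

Symbols of probability zero are discarded, so all $\pi_i>0$.

The freedom to choose the factorization now lets us express the OOM in these statistics. *For every $\mathbf V\in\mathbb R^{N\times m}$ such that $\boldsymbol\Sigma=\mathbf V^\top\mathbf C\mathbf V$ is invertible, the parameters*

$$\boldsymbol\omega=\boldsymbol\pi^\top\mathbf V,\qquad \boldsymbol\Xi^{(y)}=\boldsymbol\Sigma^{-1}\mathbf V^\top\mathbf C^{(y)}\mathbf V,\qquad \boldsymbol\sigma=\boldsymbol\Sigma^{-1}\mathbf V^\top\boldsymbol\pi \tag{9}$$

*are an instance of Eq. (7), and hence form an exact OOM.*

The estimator of Ref. 3 starts from empirical frequencies $\hat{\boldsymbol\pi},\hat{\mathbf C},\hat{\mathbf C}^{(y)}$ and has three steps.

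1. Symmetrize $\hat{\mathbf C}$ and each $\hat{\mathbf C}^{(y)}$, and replace the negative eigenvalues of $\hat{\mathbf C}$ by zero.
2. With $\hat{\mathbf D}=\mathrm{diag}(\hat{\boldsymbol\pi})$, let $\hat{\mathbf U}$ contain orthonormal eigenvectors for the $m$ largest eigenvalues of $\hat{\mathbf D}^{-1/2}\hat{\mathbf C}\hat{\mathbf D}^{-1/2}$.
3. Evaluate Eq. (9) with these statistics and $\hat{\mathbf V}=\hat{\mathbf D}^{-1/2}\hat{\mathbf U}$.

If the frequencies converge to their true values, then for every fixed sequence of symbols

$$\hat{\boldsymbol\omega}\,\hat{\boldsymbol\Xi}^{(z_1)}\cdots\hat{\boldsymbol\Xi}^{(z_k)}\hat{\boldsymbol\sigma}\ \to\ \Pr(y_1=z_1,\dots,y_k=z_k). \tag{10}$$

Moreover, $\hat{\boldsymbol\Xi}^{(0)}$ is diagonalizable over $\mathbb R$ whenever all $\hat\pi_i>0$ and the modified $\hat{\mathbf C}$ has rank at least $m$. Appendix B proves the statements of this subsection.

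### D. Comparison with other proofs

The proof in Ref. 3 expands the joint density of $k+1$ hidden states and regroups neighboring factors. It then rewrites the last factor to match the others and integrates out every hidden state. In Ref. 5, the transition matrix of a finite chain is factored and the factors are regrouped inside the hidden Markov likelihood. The resulting matrices are the finite-state form of those in Eq. (7). Both arguments first need a formula for whole trajectories and then reduce its dimension. Appendix A needs neither stage.

Another route bounds the rank of the matrix of probabilities indexed by pasts and futures, and then builds a linear model from that matrix [2, 8, 9]. This requires a realization argument, followed by a separate computation to obtain Eq. (8).

The closest argument is in Section 3.2 of Ref. 6, which addresses the broader problem of model reduction. Applied to the present theorem, it has four steps.

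1. Finite rank gives a subspace that contains the constants and is invariant under an augmented Koopman operator (their Example 2).
2. Invariance gives a one-step identity for conditional expectations (their Eq. (5)).
3. Repeated conditioning gives the probability of a future sequence as a function of the initial state (their Eq. (6)).
4. One averages over that state and identifies the matrices.

Our Eq. (A1) is the identity of step 2, multiplied by $I_k$ and averaged. The choice (6) makes the other steps unnecessary. The matrices are read directly from Eq. (2), the initial distribution is already inside the expectation, and Eq. (A1) is itself the defining property of an OOM. The gain over Ref. 6 is therefore one of steps and prerequisites, not of mechanism, and it is smaller than the gain over Ref. 3.

For estimation, Ref. 3 draws on the learning theory in Ref. 10. Formulas such as Eq. (9) are commonly justified by a similarity transformation between models [5, 11, 12]. Appendix B uses the same linear algebra to refactor the transition density, in the manner of a skeleton decomposition [13], so that one theorem covers both representation and estimation.

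## IV. SPECTRAL ANALYSIS

Suppose in addition that $\lambda_1>\dots>\lambda_m$, and take *any* $m$-dimensional OOM that describes the observed process. Let $\mathbf A\in\mathbb R^{N\times m}$ have rows $\boldsymbol\omega\boldsymbol\Xi^{(i)}$, and let $\mathbf B\in\mathbb R^{m\times N}$ have columns $\boldsymbol\Xi^{(j)}\boldsymbol\sigma$. Then there is a real invertible matrix $\mathbf W$ with

$$\boldsymbol\Xi^{(0)}=\mathbf W\boldsymbol\Lambda\mathbf W^{-1}, \tag{11}$$

so the OOM determines the eigenvalues. For any such $\mathbf W$, put

$$\tilde{\mathbf Q}=\mathbf A\mathbf W,\qquad \tilde{\mathbf Q}'=\big(\mathbf W^{-1}(\boldsymbol\Xi^{(0)})^{-1}\mathbf B\big)^\top.$$

Then there are signs $s_j=\pm1$ such that

$$\tfrac12\big(\operatorname{sgn}\tilde q_{ij}+\operatorname{sgn}\tilde q'_{ij}\big)\sqrt{\tilde q_{ij}\tilde q'_{ij}}=s_j\,q_{ij}. \tag{12}$$

The signs reflect the freedom to replace $\phi_j$ by $-\phi_j$. These are Eqs. (36) and (37) of Ref. 3, where they are derived from the minimality and equivalence theorems for OOMs [10]. Appendix C obtains them directly from the correlations at lags one and two, by a cancellation familiar from linear realization theory [14].

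*Remark 2.* Any $d$-dimensional OOM of the process gives $\mathbf C=\mathbf A\mathbf B$, so $d\ge\operatorname{rank}\mathbf C$. Under assumptions 1–3 this rank is $m$, and the dimension in the theorem cannot be reduced.

## V. APPLICATION TO A NONREVERSIBLE CHAIN

The following chain lies outside the setting of Ref. 3. On $\Omega=[-1,1]$, let

$$p(x'|x)=\tfrac12+\tfrac14x\,(3x'^2-1),\qquad \mathbf a(x)=(1,\ x),\qquad \mathbf b(x')=\big(\tfrac12,\ \tfrac14(3x'^2-1)\big)^\top.$$

Start from the uniform density, which is stationary. Record the symbol 1 when $x\ge\frac12$ and the symbol 2 otherwise. Equation (7) gives

$$\boldsymbol\omega=\boldsymbol\sigma^\top=(1,0),\qquad \boldsymbol\Xi^{(1)}=\begin{pmatrix}1/4&3/16\\3/32&21/256\end{pmatrix},\qquad \boldsymbol\Xi^{(0)}=\begin{pmatrix}1&0\\0&0\end{pmatrix}.$$

The two-step transition density is constant, so the propagator has just one nonzero eigenvalue. Nevertheless, $\Pr(y_1=y_2=1)=41/512$ differs from $\Pr(y_1=1)^2=1/16$, which rules out a one-dimensional OOM. Without reversibility, the rank still bounds the OOM dimension, while the number of nonzero eigenvalues need not.

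## VI. CONCLUSIONS

When the transition density has rank $m$, the $m$ expectations in Eq. (6) are updated linearly by each observation. This fact is the OOM representation of a PMM. Factoring the density through eigenfunctions gives the parameters of Wu, Prinz, and Noé. Under their estimation assumptions, factoring it through one-step observation probabilities gives their estimator. As in Ref. 3, the rank is assumed to be exactly finite, and the error caused by neglected fast processes is not addressed.

## APPENDIX A: PROOF OF THE THEOREM

The map $\mathbf c\mapsto\int|\mathbf c\,\mathbf b(x')|\,\mathrm dx'$ is a norm on $\mathbb R^{1\times m}$ and equals 1 at every $\mathbf a(x)$. Hence $\mathbf a$ is bounded, and Eqs. (6) and (7) are well defined.

We check the three conditions in Eq. (4). By definition, $\boldsymbol\omega_0=\boldsymbol\omega$. Since $\mathbf a(x)\boldsymbol\sigma=\int p(x'|x)\,\mathrm dx'=1$, we have $\boldsymbol\omega_k\boldsymbol\sigma=\mathbb E I_k$, which is the required probability. Finally, conditioning on the history up to time $k$ and using Eqs. (2) and (3),

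$$\boldsymbol\omega_{k+1}=\mathbb E\Big[I_k\int\mathbf a(x_k)\,\mathbf b(x)\,\chi_{z_{k+1}}(x)\,\mathbf a(x)\,\mathrm dx\Big]=\boldsymbol\omega_k\,\boldsymbol\Xi^{(z_{k+1})}.\qquad\blacksquare \tag{A1}$$

## APPENDIX B: PROOF OF Eqs. (9) AND (10) AND OF DIAGONALIZABILITY

We begin with Eq. (9). Let $\mathbf u(x)$ be the row of probabilities $\Pr(y_1=j\,|\,x_0=x)$, and let $\mathbf v(x)$ be the column of densities $p(y_0=i,\,x_1=x)$. By Eq. (1) and stationarity,

$$\mathbf u=\boldsymbol\psi\boldsymbol\Lambda\mathbf Q^\top,\qquad \mathbf v=\mathbf Q\boldsymbol\Lambda\boldsymbol\phi=\mu\,\mathbf u^\top. \tag{B1}$$

Equation (3) gives $C_{ij}=\int v_i\chi_j\,\mathrm dx$ and

$$\boldsymbol\pi^\top=\mathbb E\,\mathbf u(x_0),\qquad \boldsymbol\pi=\int\mathbf v\,\mathrm dx,\qquad \mathbf C=\mathbf Q\boldsymbol\Lambda\mathbf Q^\top,\qquad \mathbf C^{(y)}=\int\mathbf v\,\chi_y\,\mathbf u\,\mathrm dx. \tag{B2}$$

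Set $\mathbf a=\mathbf u\mathbf V$ and $\mathbf b=\boldsymbol\Sigma^{-1}\mathbf V^\top\mathbf v$. Both square factors of $\boldsymbol\Sigma=(\mathbf V^\top\mathbf Q)(\boldsymbol\Lambda\mathbf Q^\top\mathbf V)$ are invertible. Hence the components of $\mathbf b$ are linearly independent, and

$$\mathbf a(x)\mathbf b(x')=\boldsymbol\psi(x)\,(\boldsymbol\Lambda\mathbf Q^\top\mathbf V)\,\boldsymbol\Sigma^{-1}(\mathbf V^\top\mathbf Q)\,\boldsymbol\Lambda\boldsymbol\phi(x')=\boldsymbol\psi(x)\boldsymbol\Lambda\boldsymbol\phi(x')=p(x'|x).$$

For this factorization, Eq. (B2) turns Eq. (7) into Eq. (9).

We next prove Eq. (10). By Eqs. (B1) and (B2), each $\mathbf C^{(y)}$ is symmetric, and $\mathbf C$ is positive semidefinite of rank $m$. Step 1 of the estimator is continuous and fixes these matrices, so the modified estimates still converge to them.

The matrix $\hat{\boldsymbol\Sigma}=\hat{\mathbf V}^\top\hat{\mathbf C}\hat{\mathbf V}$ is diagonal and contains the eigenvalues selected in step 2. These converge to the $m$ positive eigenvalues of $\mathbf D^{-1/2}\mathbf C\mathbf D^{-1/2}$, where $\mathbf D=\mathrm{diag}(\boldsymbol\pi)$. The matrices $\hat{\mathbf V}$ are eventually bounded, so every subsequence has a further subsequence on which $\hat{\mathbf V}$ tends to some $\mathbf V$. There $\mathbf V^\top\mathbf C\mathbf V=\lim\hat{\boldsymbol\Sigma}$ is invertible, and the estimated parameters tend to an exact OOM of the form (9). The left side of Eq. (10) thus tends to the right side along a further subsequence of every subsequence, which proves Eq. (10).

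Finally, if all $\hat\pi_i>0$ and $\operatorname{rank}\hat{\mathbf C}\ge m$, then $\hat{\boldsymbol\Sigma}$ is positive definite. In that case $\hat{\boldsymbol\Xi}^{(0)}$ is similar to the real symmetric matrix

$$\hat{\boldsymbol\Sigma}^{1/2}\,\hat{\boldsymbol\Xi}^{(0)}\,\hat{\boldsymbol\Sigma}^{-1/2}=\hat{\boldsymbol\Sigma}^{-1/2}\hat{\mathbf V}^\top\Big(\sum_y\hat{\mathbf C}^{(y)}\Big)\hat{\mathbf V}\hat{\boldsymbol\Sigma}^{-1/2},$$

and so it is diagonalizable over $\mathbb R$. $\blacksquare$

## APPENDIX C: PROOF OF Eqs. (11) AND (12)

Apply Eq. (5) to sequences of lengths two and three. With stationarity, Eqs. (B1) and (B2), and $\int\boldsymbol\phi\boldsymbol\psi\,\mathrm dx=\mathbf I$, this gives

$$\mathbf A\mathbf B=\mathbf Q\boldsymbol\Lambda\mathbf Q^\top,\qquad \mathbf A\boldsymbol\Xi^{(0)}\mathbf B=\sum_y\mathbf C^{(y)}=\mathbf Q\boldsymbol\Lambda^2\mathbf Q^\top. \tag{C1}$$

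The first matrix has rank $m$. Thus $\mathbf A$ and $\mathbf B$ have rank $m$, and $\mathbf A$ has the same column space as $\mathbf Q$. Write $\mathbf A=\mathbf Q\mathbf T$ with $\mathbf T$ invertible. Canceling $\mathbf Q$ on the left in Eq. (C1) yields

$$\mathbf T\mathbf B=\boldsymbol\Lambda\mathbf Q^\top,\qquad \mathbf T\boldsymbol\Xi^{(0)}\mathbf B=\boldsymbol\Lambda^2\mathbf Q^\top=\boldsymbol\Lambda\mathbf T\mathbf B.$$

Canceling $\mathbf B$ on the right yields $\boldsymbol\Xi^{(0)}=\mathbf T^{-1}\boldsymbol\Lambda\mathbf T$, which proves Eq. (11).

For any $\mathbf W$ satisfying Eq. (11), the invertible matrix $\boldsymbol\Gamma=\mathbf T\mathbf W$ commutes with $\boldsymbol\Lambda$. The eigenvalues are distinct, so $\boldsymbol\Gamma=\mathrm{diag}(\gamma_1,\dots,\gamma_m)$. Therefore

$$\tilde{\mathbf Q}=\mathbf Q\boldsymbol\Gamma,\qquad \tilde{\mathbf Q}'^\top=\mathbf W^{-1}\mathbf T^{-1}\boldsymbol\Lambda^{-1}\mathbf T\mathbf B=\boldsymbol\Gamma^{-1}\mathbf Q^\top.$$

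The last step is as in Ref. 3: the entries are $\tilde q_{ij}=\gamma_jq_{ij}$ and $\tilde q'_{ij}=q_{ij}/\gamma_j$, which gives Eq. (12) with $s_j=\operatorname{sgn}\gamma_j$. $\blacksquare$
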